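\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Share Ceiling of Immediate-Release Mining Games:\\ An Optimal Stopping Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one strategic miner with hash power $p$ who publishes every block immediately. The other miners follow the first-seen longest chain, and the network has no delays. We show that for $p\le 1/2$ no strategy earns an expected share of the chain larger than $\rho_*=0.7783\ldots$, and that this constant, defined by the zero of a confluent hypergeometric function, is optimal. The best long-run share jumps from $\rho_*$ to $1$ as $p$ crosses $1/2$.

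We also determine how fast this ceiling is approached. For $p\le1/2$, horizon $D$ and validation depth $d$, the optimal share is $\rho_*-(K+o(1))/\ln^2\Lambda$ as $\Lambda=\min\{d,D,(1-2p)^{-2}\}$ tends to infinity, with an explicit constant $K=8.62\ldots$. The same law holds for the best stationary policy with mixing time at most $T$, with $T$ in place of $\min\{d,D\}$. Finally, a miner with $p>1/2$ needs both $d$ and $D$ to be at least of order $(2p-1)^{-2}$ to exceed the ceiling, and this order suffices. This gives the hash power and the order of the time needed to impose losses on honest miners whose costs are at most $1-\rho_*$ per official block.
\end{abstract}

\section{Introduction}

Strategic mining is usually evaluated by the long-run fraction of the official chain that a miner obtains \cite{ES,KKKT,SSZ}. Two idealizations are involved. The game is assumed to last forever, and forks are cut at a finite depth so that the optimum can be computed. Jofr\'e, Pardo, Salas, Verdugo and Verschae \cite{JPSVV} asked when these idealizations can be trusted. In the immediate-release game of Kiayias et al.\ \cite{KKKT}, they bounded the mixing and hitting times of given policies. They also observed numerically that a stubborn miner can make honest mining unprofitable, with a hash power that appears to approach one half. They left open whether this can happen in a reasonable time.

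Bounds for a given policy do not say what a miner can achieve in a given time, because a rational miner adapts the policy to the time available. In this work we study the convergence of the \emph{optimal} share. We concentrate on the regime where the question is delicate: when the two sides have similar hash power, no drift brings long forks to an end.

\subsection{Our Contribution}

Throughout, one strategic miner with hash power $p$ plays under immediate release against honest miners who break ties in favor of the block seen first. Let $V(p,d,D)$ be her optimal expected share when blocks are validated at depth $d$ and the game ends at height $D$.

Our first result is that $V(p,d,D)\le\rho_*=0.7783\ldots$ for all $p\le1/2$ and all $d$ and $D$ (Theorem~\ref{thm:ceiling}). Honest miners with at least half of the power thus keep more than $22\%$ of the chain in expectation. The bound covers randomized and history-dependent strategies that maintain any number of forks. There is no such guarantee when blocks can be withheld, since the share of a selfish miner tends to one as $p\uparrow1/2$ \cite{ES}.

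Our second result shows that the ceiling is sharp and gives the exact rate of approach (Theorem~\ref{thm:rate}). For $p\le 1/2$,
\[
V(p,d,D)=\rho_*-\frac{K+o(1)}{\ln^2\Lambda}\qquad\text{as }\ \Lambda=\min\{d,D,(1-2p)^{-2}\}\to\infty,
\]
where $K=8.62\ldots$. Among stationary policies, a bound on the mixing time has the same effect as a bound on the horizon (Theorem~\ref{thm:mixing}). At $p=1/2$, coming within $\epsilon$ of the limit therefore requires a horizon, a depth and a mixing time of $\exp\sqrt{(K+o(1))/\epsilon}$. Here slow mixing is a necessary feature of near-optimal play.

Finally, the ceiling persists for $p$ up to $1/2+\kappa/\sqrt{\min\{d,D\}}$, for a constant $\kappa>0$, and the order of this window is optimal (Theorem~\ref{thm:majority}). In Section~\ref{sec:market} we use this to answer the question of \cite{JPSVV} on imposing losses on honest miners.

Section~\ref{sec:stopping} reduces arbitrary strategies to one stopping problem. Section~\ref{sec:convergence} solves it asymptotically, with a stopping boundary that is a slowly modulated square root.

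\subsection{Related Literature}

Eyal and Sirer \cite{ES} introduced selfish mining, and Sapirshtein et al.\ \cite{SSZ} optimized it using truncated decision processes. Kiayias et al.\ \cite{KKKT} showed that under immediate release honest mining stops being a best response at a threshold between $0.361$ and $0.455$. Sakurai et al.\ \cite{SNS} give nearly tight thresholds when withholding is allowed. Strategies that give up at a fixed deficit are analyzed in \cite{NKMS,GP,JPSVV}. The upper bounds on the share that we know of above the threshold, such as $p/(1-p)$ \cite{GKL,SSZ}, also apply to withholding, and so they tend to one as $p\uparrow1/2$.

The closest results on convergence, besides \cite{JPSVV}, are those of Bar-Zur et al.\ \cite{BET} and Lee \cite{Lee}. The former approximate a fixed finite model by a randomly terminated one, with an error inversely proportional to the expected horizon. For the withholding game and fixed $p<1/2$, Lee bounds the gap between lower and upper truncations by $O(d(4p(1-p))^d)$, and shows that some optimal policy tolerates only logarithmic deficits. These estimates do not describe the limit $p\to1/2$. Our recursion \eqref{eq:bellman} is a truncated form of one that appears in \cite{KKKT} and in \cite{Lee}, where it is compared with the Chow--Robbins problem.

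The link between square-root boundaries and zeros of confluent hypergeometric functions goes back to Breiman \cite{Breiman} and Shepp \cite{Shepp}, and Davis \cite{Davis} used it to obtain sharp martingale inequalities. Corrections proportional to $\pi^2/\ln^2\Lambda$ caused by a cutoff are familiar from the work of Brunet and Derrida \cite{BD} on fronts. Summing one potential per fork is in the spirit of Whittle's relaxation for restless bandits \cite{Whittle}. We borrow these ideas, but our proofs use only textbook facts.

\section{Preliminaries: The Game under Immediate Release}\label{sec:model}

There are two players, with hash powers $p\in(0,1)$ and $q=1-p$. They build a public tree of blocks, which initially consists of a root of height $0$. We write $L$ for the current height of the tree. The \emph{tip} is the oldest block of height $L$, and the \emph{official chain} is the path from the root to the tip.

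At each turn player 2 mines on the tip. This is the honest, or \emph{Frontier}, strategy. Player 1 mines on a block of her choice. She wins the race with probability $p$, independently of the past, and the winner attaches a new public block to the block on which he or she was mining.

The \emph{validation depth} is $d\in\{1,2,\ldots,\infty\}$. When $L\ge d$, player 1 must choose the official block of height $L-d$ or one of its descendants. A \emph{strategy} is any rule for her choices, possibly randomized and history-dependent.

\subsection{Payoffs and Policies}

\begin{definition}
The game with horizon $D<\infty$ ends when $L=D$. The share of player 1 is the number of her blocks in the final official chain, divided by $D$. We let $V(p,d,D)$ be the supremum of her expected share over all strategies, and $V(p,d,\infty)=\lim_{D\to\infty}V(p,d,D)$.
\end{definition}

The limit exists because player 1 can treat the current tip as a new root, which makes $D\cdot V(p,d,D)$ superadditive in $D$.

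A \emph{stationary policy} keeps a single branch. Its state $(\ell_1,\ell_2)$ records the lengths of the two branches after their last common block, and it starts at $(0,0)$. When $\ell_1$ reaches $\ell_2+1$, the state is reset to $(0,0)$. After any other race, player 1 either continues or \emph{capitulates} to a state $(0,s)$ with $s\le\ell_2$. The probabilities of these choices depend only on the state and on the winner of the race.

The \emph{long-run share} of a policy is the upper limit of its expected share as $D\to\infty$. The policy has \emph{mixing time at most $T$} if the induced chain has a stationary distribution and, from every reachable state, its law after $T$ turns is within $1/4$ of that distribution in total variation.

The policies that we construct always capitulate to $(0,0)$, so the play splits into independent \emph{rounds}. During a round, $X=1+\ell_2-\ell_1$ is a random walk that starts at $1$ and steps down with probability $p$. The round is won if $X$ reaches $0$. Let $R$ be the number of official blocks that player 1 gains in a round, and let $H\ge1$ be the increase in height.

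\begin{lemma}\label{lem:rounds}
If every round lasts at most $n\le\min\{d,D\}$ turns, then $V(p,d,D)\ge(1-n/D)\,\E R/\E H$.
\end{lemma}
\begin{proof}
The rounds respect the validation depth because $n\le d$. For finite $D$, player 1 starts a new round as long as $L\le D-n$, and mines on the tip afterwards. The number $\nu$ of rounds is a bounded stopping time. Wald's identity gives $\E\nu\,\E H\ge D-n$, and she keeps at least $\E\nu\,\E R$ blocks in expectation. The case $D=\infty$ follows by taking limits.
\end{proof}

\subsection{Scope of the Model}

This is the model of \cite{KKKT,JPSVV}, without the simplifying assumption that there are only two branches. Our $D$ is the parameter $D_{\max}$ of \cite{JPSVV}. For finite $d$, the long-run share of one of their capitulation policies equals its asymptotic ratio $G_1$ of validated blocks, since at most $d$ official blocks are ever in dispute. We do not treat withholding, delays, other tie-breaking rules, or several competing strategic miners.

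\section{An Optimal Stopping Model for Arbitrary Strategies}\label{sec:stopping}

Fix a strategy and a finite horizon $D$. We call the root and the blocks of player 2 \emph{anchors}. The \emph{family} of an anchor $B$ consists of $B$ and the blocks of player 1 whose nearest anchor ancestor is $B$.

Let $h_B$ be the largest height in this family, and let $f_B$ be the largest height of a member that has been the tip. Every anchor is the tip when it is created, so $f_B$ is well defined. The \emph{state} of the family is
\[
(x_B,a_B)=(1+L-h_B,\ h_B-f_B),\qquad x_B\ge1,\quad a_B\ge0.
\]
A \emph{takeover} is a turn in which player 1 creates a new tip. The family of the new block then moves from a state $(1,a)$ to $(1,0)$, and $f_B$ increases by $a+1$. We call $a+1$ the \emph{size} of the takeover. Let $\Sigma_N$ be the total size of the takeovers of size at most $N$, and let $\Sigma'_N$ be the total size of the others.

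\begin{lemma}\label{lem:takeovers}
The following hold for every strategy and every $N$.
\begin{enumerate}[label=(\roman*)]
\item Every official block in the family of $B$ has height at most $f_B$. Consequently, player 1 owns at most $\Sigma_N+\Sigma_N'$ official blocks.
\item Every takeover has size at most $\min\{d,D\}+1$.
\item If $p<1/2$, then $\E\Sigma'_N\le D\sum_{a>N}a(4pq)^a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The last official block of a family is the tip or the parent of a block of player 2. In both cases it has been the tip. Hence player 1 has at most $f_B-\mathrm{height}(B)$ official blocks in the family, and this is the total size of its takeovers.

(ii) In terms of the values just before the takeover, its size is $L+1-f_B\le D$. Suppose that $L-d>f_B$. The official block of height $L-d$ lies on the path from $B$ to the block on which player 1 mines. It therefore belongs to the family of $B$, contradicting (i).

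(iii) For each $j<D$, exactly one block of height $j$ is ever the tip, so at most one takeover starts from $f_B=j$. Suppose it has size $a$. From the moment at which $L$ reached $j$ until this takeover, player 1 has won at least $a$ races. Player 2 has won at most $a-1$, since each of his wins raises $L$. Continuing the races after the game if necessary, player 1 thus wins at least $a$ of the $2a$ races that follow that moment. This has probability at most $4^ap^aq^a$. Now sum over $j$ and $a$.
\end{proof}

We next attach a value to each family. Fix $N\ge3$, $\rho\in[0.77,0.78]$ and $\bar p\in[0.5,0.51]$, and let $\bar q=1-\bar p$. Set $F(x,a)=0$ if $x+a>N$, set $F(0,a)=a-\rho$ for $1\le a\le N$, and let
\begin{equation}\label{eq:bellman}
F(x,a)=\max\bigl\{0,\ \bar pF(x-1,a+1)+\bar q\,(F(x+1,a)-\rho)\bigr\}\qquad(x\ge1,\ a\ge0).
\end{equation}
This equation holds trivially when $x+a>N$, and it defines the other values by downward induction on $x+2a$. Thus $F$ is the value of a single fork when each unit of height costs $\rho$. One entry of $F$ controls all strategies.

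\begin{proposition}\label{prop:reduction}
If $F(2,1)\le0.42$, then $\E\Sigma_N\le\rho D$ for every $p\le\bar p$, every $d$ and every strategy.
\end{proposition}
\begin{proof}
We first prove that
\begin{equation}\label{eq:mono}
F(x,0)=0\quad\text{and}\quad F(x+1,a)\le F(x,a)\qquad(x\ge1,\ a\ge0).
\end{equation}
Downward induction gives $F(x,a+1)\le F(x,a)+1$, and so $F(2,a)\le a-0.58$ for $a\ge1$. For $1\le a<N$, using $\bar q\le\bar p$, we obtain
\[
F(1,a)-F(2,a)\ge\bar p\,(a+1-\rho-F(2,a))-\bar q\rho\ge\bar p\,(1.58-2\rho)\ge0.
\]
For $a\ge N$ both values vanish. Downward induction in \eqref{eq:bellman} extends the monotonicity to all $x\ge2$ and $a\ge1$. In particular, for $x\ge1$,
\[
F(x,1)\le F(1,1)\le\max\{0,\ 2\bar p+0.42\bar q-\rho\}<1/2,
\]
and also $F(0,1)<1/2$. Since $\bar p/2<\bar q\rho$, downward induction on $x$ gives $F(x,0)=0$. This proves \eqref{eq:mono}.

Let $\Phi=\Sigma_N-\rho L+\sum_BF(x_B,a_B)$, with all terms evaluated at the current turn. Initially $\Phi=0$. Suppose player 1 mines in a family with state $(x,a)$, and put
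\[
\Delta_1=F(x-1,a+1)-F(x,a),\qquad\Delta_2=F(x+1,a)-F(x,a)-\rho<0.
\]
If player 2 wins, then $L$ and every $x_B$ increase by one, and a family with state $(1,0)$ is created. By \eqref{eq:mono}, the increment of $\Phi$ is at most $\Delta_2$. If player 1 wins, there are three cases.
\begin{enumerate}[label=(\alph*)]
\item She was not mining on a highest block of the family. No state changes.
\item She was mining on a highest block and $x\ge2$. The increment is $\Delta_1$.
\item She was mining on a highest block and $x=1$. This is a takeover of size $a+1$, so $\Sigma_N-\rho L$ increases by at most $F(0,a+1)$. The family moves to $(1,0)$ and every other $x_B$ increases. By \eqref{eq:mono}, the increment is at most $\Delta_1$.
\end{enumerate}
By \eqref{eq:bellman} we have $\bar p\Delta_1+\bar q\Delta_2\le0$. As $\Delta_2<0$ and $p\le\bar p$, it follows that $p\max\{\Delta_1,0\}+q\Delta_2\le0$. Hence $\Phi$ is a supermartingale bounded below by $-D$. The game ends almost surely, and Fatou's lemma together with $F\ge0$ gives $\E\Sigma_N-\rho D\le0$.
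\end{proof}

\section{Convergence Study for the Optimal Share}\label{sec:convergence}

Consider the operator $\cL f=\frac12f''-\frac y2f'+f$ and the function
\begin{equation}\label{eq:u}
u(y)=y\,{}_1F_1\bigl(-\tfrac12;\tfrac32;\tfrac{y^2}2\bigr)=y\Bigl(1-\sum_{n\ge1}\frac{(y^2/2)^n}{n!\,(4n^2-1)}\Bigr).
\end{equation}
Termwise differentiation gives $\cL u=0$, $u''(0)=0$ and $u'''=-e^{y^2/2}$. So $u$ is strictly concave on $(0,\infty)$ and has a unique positive zero $c=2.1241\ldots$. We set $k=-u'(c)>0$ and
\[
\rho_*=1-\frac1{c^2},\qquad J=\frac{2e^{c^2/2}}{k^2}\int_0^cu(y)^2e^{-y^2/2}\,dy,\qquad K=\frac{4\pi^2\rho_*J^2}{c^2}.
\]
Numerically, $\rho_*\approx0.77836$, $J\approx1.1254$ and $K\approx8.626$.

The following informal argument, which is not used in the proofs, explains $\rho_*$. At $p=1/2$ the mean length of a round is about the mean of $X^2$ at its end. If player 1 gives up when $X=b\sqrt n$ after $n$ turns, she thus spends a fraction of about $b^{-2}$ of her time in lost rounds. She wants $b$ to be large, but the mean length of a round is finite only for $b<c$.

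\subsection{A Family of Test Functions}

Let $\alpha=2/(ck)$ and
\[
g_*(y)=1-y^2/c^2-\alpha u(y).
\]
Since $\cL1=\cL y^2=1$, we have $\cL g_*=\rho_*$. Moreover $g_*(0)=1$ and $g_*(c)=g_*'(c)=0$, and hence $g_*''(c)=2\rho_*$. The function $g_*'$ is strictly convex and negative at $0$, so on $[0,\infty)$ it changes sign only at $c$. Therefore $g_*>0$ on $[0,\infty)\setminus\{c\}$, and $g_*(y)\to\infty$ as $y\to\infty$. The numerical facts that we need are checked in the Appendix.

\begin{lemma}\label{lem:numbers}
We have $4.5<c^2<4.52$, and $u(y)\ge0.8y$ on $[0,1]$. For $t\in[2.44,2.45]$ we have $t\,g_*(2/\sqrt t)<0.825$.
\end{lemma}

Let $v$ solve $\cL v=u$ with $v(0)=v'(0)=0$. The derivative of $e^{-y^2/2}(uv'-u'v)$ is $2e^{-y^2/2}u^2$, and integration over $[0,c]$ gives $v(c)=kJ$. For a constant $\delta$ and smooth functions $\beta$ and $\xi$, define
\begin{equation}\label{eq:g}
g(y,s)=g_*(y)-\delta y^2-\beta(s)u(y)+\beta'(s)v(y)+\xi(s)y .
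\end{equation}
We always use the variables $y=x/\sqrt t$ and $s=\ln t$. The function $U(x,t)=t\,g(y,s)$ satisfies $U(0,t)=t$ and
\begin{equation}\label{eq:interior}
U_t+\tfrac12U_{xx}=g_s+\cL g=\rho_*-\delta+\beta''v+(\xi'+\xi/2)\,y .
\end{equation}
For $|z|\le1$, Taylor's formula at $c$ gives
\begin{equation}\label{eq:taylor}
g(c+z,s)=\rho_*z^2-\delta c^2+k(\beta z+J\beta')+O\bigl(|z|^3+|\beta|z^2+(|\delta|+|\beta'|)|z|+|\xi|\bigr).
\end{equation}
Finally, given an affine function $\varphi(s)$ with slope $\omega>0$ and values in $(0,\pi)$, we put
\[
\beta_0=-\frac{4\rho_*J\omega}{k}\cot\varphi,\qquad z_0=2J\omega\cot\varphi,\qquad\delta_0=\frac{K\omega^2}{\pi^2}.
\]
Then $k\beta_0=-2\rho_*z_0$ and $kJ\beta_0'=\rho_*z_0^2+\delta_0c^2$, so that
\begin{equation}\label{eq:square}
\rho_*z^2+k(\beta_0z+J\beta_0')=\rho_*(z-z_0)^2+\delta_0c^2 .
\end{equation}
Consecutive poles of $\beta_0$ are $\pi/\omega$ apart in the variable $\ln t$. This is the source of the logarithmic rate.

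\subsection{The Ceiling}

\begin{lemma}\label{lem:super}
There is $\zeta_0\in(0,1)$ with the following property. Let $\eta\in(0,1)$, let $N$ be large enough in terms of $\eta$, and let $0\le\lambda\le\zeta_0/\sqrt{4N}$. Then there is a smooth bounded function $U\ge0$ on $[0,\infty)\times[1,4N]$ with $U(0,t)=t$, with $U(2,t)\le0.83$ for $t\in[2.44,2.45]$, and with
\[
U_t+\tfrac12U_{xx}-\lambda U_x\le\rho':=\rho_*-\frac{(1-\eta)^3K}{\ln^2(4N)} .
\]
\end{lemma}
\begin{proof}
Fix $Y>c$ with $g_*(Y)\ge1$, and let $\chi(y)=4y+y^2/10-y^3$. For $y\ge0$ we have
\[
\cL\chi+\chi/2=1/10+y+y^2/20\ge1/10.
\]
Also $\chi<0$ on $[2.1,\infty)$, and $2.1<c$. Let $C_0=10(1+\max_{[0,Y]}|g_*'|)$, and choose $\zeta_0\in(0,1)$ such that
\[
C_0\zeta_0\max_{[0,Y]}(|\chi|+|\chi'|)\le\min\{1/8,\ g_*(2.1)/2\}.
\]
These constants do not depend on $\eta$. The implied constants below may depend on it.

\emph{Step 1: no drift.} Put $\omega=(1-\eta)\pi/\ln(4N)$ and $\varphi(s)=\eta\pi/2+\omega s$ for $0\le s\le\ln(4N)$. Take $g$ as in \eqref{eq:g}, with
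\[
\beta=\beta_0,\qquad\delta=(1-\eta)\delta_0,\qquad\xi=-\omega^{5/2}.
\]
Then $\rho_*-\delta=\rho'$. Since $\varphi$ stays away from $0$ and $\pi$, we have $\beta^{(j)}=O(\omega^{j+1})$. In particular $g(\cdot,s)\to g_*$ in $C^1[0,Y]$, uniformly in $s$. As $v(y)=O(y)$, equation \eqref{eq:interior} gives $g_s+\cL g\le\rho'$ on $[0,Y]$ for large $N$.

We claim that $g\ge0$ on $[0,Y]$. Write $y=c+z$. If $|z|\le\omega^{3/4}$, then \eqref{eq:taylor} and \eqref{eq:square} give $g\ge\eta\delta_0c^2-O(\omega^{9/4})>0$. Otherwise $|g-g_*|=O(\omega|z|+\omega^2)=o(z^2)$, while $g_*$ is at least a positive constant times $z^2$.

\emph{Step 2: drift.} Let $\zeta(s)=\lambda e^{s/2}\le\zeta_0$ and $f=g-C_0\zeta\chi$. We have $|f_y|\le C_0/10$ on $[0,Y]$, and so
\[
\mathcal Df:=f_s+\cL f-\zeta f_y\le\rho'-C_0\zeta/10+\zeta|f_y|\le\rho' .
\]
On $[2.1,Y]$ we have $f\ge g\ge0$, and on $[0,2.1]$ we have $f\ge g_*(2.1)/2-o(1)>0$. Furthermore $f(0,s)=1$, $f(c,s)<1/4$ and $f(Y,s)>1/2$.

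\emph{Step 3: extension to all $y$.} Let $\Theta$ be smooth, concave and nondecreasing, equal to the identity on $[0,1/4]$ and constant on $[1/2,\infty)$. Define $\tilde f=f$ for $y\le c$, $\tilde f=\Theta(f)$ for $c\le y\le Y$, and $\tilde f=\Theta(1/2)$ for $y\ge Y$. By Step 2 this function is smooth. On $[c,Y]$,
\[
\mathcal D\tilde f=\Theta(f)+\Theta'(f)(\mathcal Df-f)+\tfrac12\Theta''(f)f_y^2\le\Theta(f)+\Theta'(f)(\rho'-f)\le\rho'.
\]
For the last inequality, use $\Theta(f)\le f$ and $0\le\Theta'\le1$ when $f\le1/2$, and use $\Theta(f)\le1/2<\rho'$ and $\Theta'(f)=0$ otherwise. For $y\ge Y$ we have $\mathcal D\tilde f=\Theta(1/2)<\rho'$.

The function $U=t\tilde f$ satisfies $U_t+\frac12U_{xx}-\lambda U_x=\mathcal D\tilde f$. On $[2.44,2.45]$ we have $U(2,t)\to t\,g_*(2/\sqrt t)$ uniformly as $N\to\infty$, and Lemma~\ref{lem:numbers} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
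There is $\kappa_0\in(0,1/2)$ such that, for every $\epsilon>0$ and all $N$ large enough in terms of $\epsilon$,
\[
\E\Sigma_N\le\Bigl(\rho_*-\frac{K-\epsilon}{\ln^2N}\Bigr)D
\]
for every $p\le1/2+\kappa_0/\sqrt N$, every $d$, every finite $D$ and every strategy.
\end{proposition}
\begin{proof}
Let $\kappa_0=\zeta_0/8$ and $\bar p=1/2+\kappa_0/\sqrt N$. Define $\lambda$ by $\tanh\lambda=2\bar p-1$, so that $\lambda\le2(2\bar p-1)=\zeta_0/\sqrt{4N}$. Take $U$ and $\rho'$ from Lemma~\ref{lem:super}, and let $\rho=\rho'/(2\bar q)=\rho'+O(N^{-1/2})$. For large $N$ we have $\rho\in[0.77,0.78]$ and $\bar p\le 0.51$. Since $\eta$ is arbitrary, by Proposition~\ref{prop:reduction} it suffices to prove that $F(2,1)\le0.42$.

Let $(X_n,a_n)$ start at $(2,1)$ and move as in \eqref{eq:bellman}, so that $X_n+2a_n=4+n$. Let $\tau\le2N$ be the first time at which $X_n=0$ or $F(X_n,a_n)=0$. Up to this time $F(X_n,a_n)-\bar q\rho n$ is a martingale. Therefore
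\begin{equation}\label{eq:F21}
2F(2,1)\le\E\bigl[(4-2\rho+\tau)\one_{\{X_\tau=0\}}\bigr]-\rho'\,\E\tau .
\end{equation}

Let $W$ be a Brownian motion with drift $-\lambda$ started at $2$. Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first time after $\sigma_n$ at which $|W-W_{\sigma_n}|=1$. By the choice of $\lambda$, we may take $X_n=W_{\sigma_n}$. The exit time and the exit side of a symmetric interval are independent: this holds by symmetry without drift, and the Girsanov density factorizes. Hence the increments $\sigma_{n+1}-\sigma_n$ are i.i.d.\ and independent of the walk. Their mean is $\mu=\tanh(\lambda)/\lambda=1-o(1)$, and their fourth moment is bounded uniformly in $N$.

Put $\sigma=\sigma_\tau$ and $t_1=\mu(4-2\rho)$. By Lemma~\ref{lem:numbers}, $t_1\in[2.44,2.45]$ for large $N$. Given the walk, $\sigma$ has mean $\mu\tau$. Multiplying \eqref{eq:F21} by $\mu$ thus gives
\[
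2\mu F(2,1)\le\E\bigl[(t_1+\sigma)\one_{\{W_\sigma=0\}}\bigr]-\rho'\,\E\sigma .
\]
We have $W>0$ before time $\sigma$. By It\^o's formula, $U(W_t,t_1+t)-\rho't$ is a supermartingale up to time $\min\{\sigma,4N-t_1\}$. Using $U\ge0$ and $U(0,t)=t$, we get
\[
2\mu F(2,1)\le U(2,t_1)+\E\bigl[(t_1+\sigma_{2N})\one_{\{t_1+\sigma_{2N}>4N\}}\bigr].
\]
The variable $\sigma_{2N}$ has mean at most $2N$ and fourth central moment $O(N^2)$, so the last term is $O(1/N)$. Hence $F(2,1)\le0.415+o(1)$.
\end{proof}

\begin{theorem}\label{thm:ceiling}
There is $\kappa\in(0,1/2)$ such that $V(p,d,D)<\rho_*$ whenever $m=\min\{d,D\}$ is finite and $p\le1/2+\kappa/\sqrt m$. In particular, $V(p,d,D)\le\rho_*$ for all $p\le1/2$ and all $d,D\le\infty$.
\end{theorem}
\begin{proof}
Choose $N_0$ such that Proposition~\ref{prop:upper} holds with $\epsilon=K/2$ for $N\ge N_0$, and let $\kappa=\kappa_0/\sqrt{2N_0}$. Take $N=\max\{m+1,N_0\}\le2N_0m$. Then $p\le1/2+\kappa_0/\sqrt N$, and $\Sigma_N'=0$ by Lemma~\ref{lem:takeovers}(ii). By Lemma~\ref{lem:takeovers}(i), $V(p,d,D)\le\rho_*-K/(2\ln^2N)$ for finite $D$. The statements for $D=\infty$ follow by taking limits.
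\end{proof}

\subsection{The Rate of Convergence}

We now construct a policy that matches Proposition~\ref{prop:upper}. Its tolerated deficit is slightly larger than $c\sqrt t$ on the early time scales of a round, and slightly smaller on the late ones.

\begin{proposition}\label{prop:lower}
Let $\epsilon>0$, and let $\Lambda$ be large enough in terms of $\epsilon$. There is a deterministic stationary policy, with rounds of at most $2\Lambda/\ln^{10}\Lambda$ turns, such that
\[
\frac{\E R}{\E H}\ge\rho_*-\frac{K+\epsilon}{\ln^2\Lambda}\qquad\text{whenever }|1-2p|\le\Lambda^{-1/2}.
\]
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1)$, on which implied constants may depend. Let $S=\ln\Lambda$, $N=\lfloor\Lambda/S^{10}\rfloor$ and $t_0=\lceil S\rceil$. Let $\varphi$ be the increasing affine map from $[\ln t_0,\ln N]$ onto $[S^{-5/6},\pi-S^{-5/6}]$. Its slope is $\omega=(\pi+o(1))/S$. Put $w=1/\sin\varphi$, and note that $\omega w=O(S^{-1/6})$ uniformly. As $z_0=O(\omega w)$ and $z_0'=O(\omega^2w^2)$, the function
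\[
b(t)=\bigl(c+z_0(\ln t)\bigr)\sqrt t,\qquad t_0\le t\le N,
\]
is increasing and lies between $2\sqrt t$ and $2.5\sqrt t$.

\emph{The policy.} After $n=\ell_1+\ell_2$ turns of a round that has not been won, let $t=t_0+n$. Player 1 capitulates to $(0,0)$ in each of the following cases:
\[
t<N\text{ and }X_n\ge b(t);\qquad N\le t<2N\text{ and }X_n\ge\sqrt N;\qquad t=2N.
\]
Let $\tau\le2N$ be the length of the round, and let $\mathcal W=\{X_\tau=0\}$. We assume that $p=1/2$ until the end of Step 4.

\emph{Step 1: a subsolution.} Take $g$ as in \eqref{eq:g}, with
\[
\beta=\beta_0+\beta_1,\qquad\beta_1=-\eta\omega w^{3/2}\cos\varphi,\qquad\xi=\omega^{5/2}w^3,\qquad\delta=\delta_0+\frac{2\eta kJ\omega^2}{c^2}.
\]
Let $\rho=\rho_*-\delta$ and $U=tg$. Each differentiation in $s$ costs a factor $O(\omega w)$:
\begin{equation}\label{eq:sizes}
\beta^{(j)}=O\bigl(\omega w^{3/2}(\omega w)^j\bigr),\qquad\xi^{(j)}=O\bigl(\xi(\omega w)^j\bigr).
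\end{equation}
In particular $\beta''$ and $\xi'$ are $o(\xi)$. Since $v(y)=O(y)$, equation \eqref{eq:interior} gives
\begin{equation}\label{eq:sub}
U_t+\tfrac12U_{xx}\ge\rho\qquad(t_0\le t\le N,\ 0\le x\le3\sqrt t).
\end{equation}
Next we evaluate $g$ on the boundary. Direct differentiation gives
\[
\beta_1z_0+J\beta_1'=\tfrac12\eta J\omega^2\bigl(3w^{1/2}-w^{5/2}\bigr)\le\eta J\omega^2\bigl(2-\tfrac14w^{5/2}\bigr).
\]
At $z=z_0$ the error term in \eqref{eq:taylor} is $O(\omega^3w^{7/2}+\xi)=o(\omega^2w^{5/2})$. By \eqref{eq:square} and the choice of $\delta$,
\begin{equation}\label{eq:boundary}
g(c+z_0,s)\le-\bigl(\tfrac14\eta kJ-o(1)\bigr)\omega^2w^{5/2}<0 .
\end{equation}

\emph{Step 2: the two ends.} Let $A=\beta(\ln N)=-\beta(\ln t_0)$. Then $A\sim\eta\pi S^{1/4}\to\infty$. By \eqref{eq:sizes} we have $\beta=O(A)$, while $\xi$ and the derivatives of $\beta$ and $\xi$ are $o(A)$. On $[0,3]$ it follows that
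\[
g(y,\ln t_0)=1+Au(y)+o(A)y,\qquad g(y,\ln N)=1-Au(y)+o(A)y .
\]
By Lemma~\ref{lem:numbers}, for large $\Lambda$,
\begin{equation}\label{eq:ends}
U(1,t_0)\ge t_0+\tfrac12A\sqrt{t_0},\qquad g(y,\ln N)\le1-5y\quad(0\le y\le1).
\end{equation}
On $[1,3]$ we have $g_{yy}(y,\ln N)=-Au''(y)+o(A)>0$. Convexity, \eqref{eq:boundary} and \eqref{eq:ends} then imply
\begin{equation}\label{eq:top}
U(x,N)\le0\qquad(\sqrt N\le x\le b(N)).
\end{equation}

\emph{Step 3: comparison with the walk.} In the region of \eqref{eq:sub} we have $U_x=O(A\sqrt t)$, and $U_{xxxx}$, $U_{xxt}$ and $U_{tt}$ are $O(A/t)$. For $1\le x<b(t)$ and $t\le N-1$, Taylor's formula gives
\[
\tfrac12U(x+1,t+1)+\tfrac12U(x-1,t+1)-U(x,t)\ge\rho-O(A/t).
\]
Let $\tau'=\min\{\tau,N-t_0\}$ and $t'=t_0+\tau'$. A simple random walk started at $1$ stays positive for $n$ steps with probability $O((n+1)^{-1/2})$. The expected sum of the errors up to time $\tau'$ is therefore $O(A)$, and
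\begin{equation}\label{eq:dynkin}
\E\,U(X_{\tau'},t')-\rho\,\E\tau'\ge U(1,t_0)-O(A).
\end{equation}
Let $Z$ be the conditional expectation of $(t_0+\tau)\one_{\mathcal W}-\rho(\tau-\tau')$, given the walk up to time $\tau'$. We claim that
\begin{equation}\label{eq:Z}
Z\ge U(X_{\tau'},t')-O(A)X_{\tau'}.
\end{equation}
There are three cases.
\begin{enumerate}[label=(\alph*)]
\item If $X_{\tau'}=0$, then $Z=t'=U(0,t')$.
\item If player 1 capitulates at time $\tau'$, then $Z=0$. Either \eqref{eq:top} applies, or $b(t')\le X_{\tau'}\le b(t')+1$. In the latter case, \eqref{eq:boundary} and the bound on $U_x$ give $U(X_{\tau'},t')\le O(A\sqrt{t'})=O(A)X_{\tau'}$.
\item Otherwise $t'=N$ and $X_{\tau'}=x=y\sqrt N$ with $0<y<1$. Let $M=\lceil\sqrt N\rceil$. The walk leaves $(0,M)$ through $M$ with probability $x/M\le y$. Its mean exit time is $x(M-x)\le2yN$, so the exit takes more than $N$ steps with probability at most $2y$. Hence $Z\ge N(1-3y)-2yN$, which is at least $U(x,N)$ by \eqref{eq:ends}.
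\end{enumerate}
By optional stopping, $\E X_{\tau'}=1$. Combining \eqref{eq:ends}, \eqref{eq:dynkin} and \eqref{eq:Z}, and subtracting $t_0\P(\mathcal W)\le t_0$, we obtain
\[
\E[\tau\one_{\mathcal W}]-\rho\,\E\tau\ge\tfrac12A\sqrt{t_0}-O(A)\ge1
\]
for large $\Lambda$.

\emph{Step 4: the share.} We have $R=\frac12(\tau+1)\one_{\mathcal W}$. The variable $H$ is the number of races won by player 2 plus $\one_{\mathcal W}$, so $\E H=\frac12\E\tau+\P(\mathcal W)$. Consequently
\[
2(\E R-\rho\,\E H)=\E[\tau\one_{\mathcal W}]-\rho\,\E\tau-(2\rho-1)\P(\mathcal W)\ge0 .
\]
Now let $|1-2p|\le\Lambda^{-1/2}$. Relative to $p=1/2$, the probability of each possible round is multiplied by
\[
(4pq)^{\tau/2}(q/p)^{(X_\tau-1)/2}=1+O(S^{-5}),
\]
because $\tau\le2N$ and $X_\tau\le3\sqrt N$. Thus $\E R/\E H\ge\rho_*-\delta-O(S^{-5})$. Finally, $\delta S^2\to K+2\eta kJ\pi^2/c^2$, and $\eta$ is arbitrary.
\end{proof}

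\begin{theorem}\label{thm:rate}
Let $d,D\le\infty$, let $m=\min\{d,D\}$, and let $p\le1/2+\kappa/\sqrt m$, with $\kappa$ as in Theorem~\ref{thm:ceiling}. Suppose that $\Lambda=\min\{d,D,(1-2p)^{-2}\}$ is finite. Then, uniformly over these parameters as $\Lambda\to\infty$,
\[
V(p,d,D)=\rho_*-\frac{K+o(1)}{\ln^2\Lambda}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:rounds}, in which $n/D\le2/\ln^{10}\Lambda$.

For the upper bound we use Lemma~\ref{lem:takeovers} and Proposition~\ref{prop:upper}, passing to the limit if $D=\infty$. If $\Lambda=m$, take $N=m+1$. Then $p\le1/2+\kappa_0/\sqrt N$ and $\Sigma'_N=0$.

If $\Lambda<m$, then $p<1/2$ because $\kappa<1/2$, and $4pq=1-1/\Lambda$. With $N=\lceil\Lambda\ln^2\Lambda\rceil$ we get
\[
\frac{\E\Sigma_N'}{D}\le\sum_{a>N}ae^{-a/\Lambda}=o(1/\Lambda).
\]
In both cases $\ln N\sim\ln\Lambda$, and the result follows.
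\end{proof}

We have not made the $o(1)$ term explicit. As an indication of scale only, the leading term $K/\ln^2\Lambda$ stays above one percentage point until $\Lambda$ exceeds $10^{12}$.

\subsection{Mixing Time of Near-Optimal Policies}

For $d=\infty$ and an integer $T$, let $V_{\rm mix}(p,T)$ be the supremum of the long-run share over the stationary policies, possibly randomized, with mixing time at most $T$.

\begin{theorem}\label{thm:mixing}
Uniformly in $p\le1/2$, as $\Lambda=\min\{T,(1-2p)^{-2}\}\to\infty$,
\[
V_{\rm mix}(p,T)=\rho_*-\frac{K+o(1)}{\ln^2\Lambda}.
\]
\end{theorem}
\begin{proof}
For the lower bound, take the policy of Proposition~\ref{prop:lower}, and let player 1 also capitulate to $(0,0)$ with probability $2/T$ after each race. Every state then moves to $(0,0)$ with probability at least $2/T$. By coupling, the distance to stationarity after $T$ turns is at most $(1-2/T)^T<1/4$. The modification does not increase $\E H$, and it multiplies $\E R$ by at least $1-4/\ln^{10}\Lambda$. By the renewal--reward theorem, the long-run share is the ratio of these expectations.

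If $\Lambda<T$, the upper bound follows from Theorem~\ref{thm:rate} with $d=D=\infty$. So let $\Lambda=T$, and consider a policy with mixing time at most $T$. After $n\ge jT$ turns, its law is within $2^{-j}$ of stationarity \cite[Section~4.5]{LP}. It is therefore within $2^{1-j}$ of its law after exactly $jT$ turns. During the first $jT$ turns we have $\ell_1\le jT$. Hence $\P(\ell_1>jT)\le2^{1-j}$ at every turn.

The last common block of the two branches is official, so by Lemma~\ref{lem:takeovers}(i) a takeover has size at most $\ell_1+1$. Let $j_0=\lceil\ln^2T\rceil$ and $N=j_0T+1$. The expected contribution of any given turn to $\Sigma_N'$ is at most
\[
\sum_{j\ge j_0}\bigl((j+1)T+1\bigr)2^{1-j}=o(1/T).
\]
Since $q\ge1/2$, the probability that the game lasts more than $3D$ turns vanishes as $D\to\infty$. The long-run share is thus at most $\limsup_D\E\Sigma_N/D+o(1/T)$. Proposition~\ref{prop:upper} and $\ln N\sim\ln T$ finish the proof.
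\end{proof}

\section{A Market Share Study beyond One Half}\label{sec:market}

By Theorem~\ref{thm:ceiling}, a small majority does not suffice to break the ceiling. The next result shows that the width of that window has the right order.

\begin{theorem}\label{thm:majority}
If $p>1/2$ and $m=\min\{d,D\}$ is finite, then
\[
V(p,d,D)\ge1-\frac{17}{(2p-1)\sqrt m}.
\]
\end{theorem}
\begin{proof}
Let $\theta=2p-1$. We may assume that $\theta\sqrt m\ge17$. Player 1 capitulates after $n=\lfloor\sqrt m/\theta\rfloor\le m$ turns of a round. Note that $n\theta^2\ge\theta\sqrt m/2\ge4$.

The time $\tau_0$ at which the unstopped walk reaches $0$ has mean $1/\theta$ and variance $4pq/\theta^3$. So $\E\tau_0^2\le2/\theta^3$, and $\E[\tau_0\one_{\{\tau_0>n\}}]\le2/(n\theta^3)$. Since $H=R$ in a won round, it follows that
\[
\E R\ge\tfrac12\E[\tau_0\one_{\{\tau_0\le n\}}]\ge\frac1{4\theta},\qquad\E(H-R)\le n\P(\tau_0>n)\le\frac2{n\theta^3}.
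\]
Hence $1-\E R/\E H\le8/(n\theta^2)\le16/(\theta\sqrt m)$. We conclude by Lemma~\ref{lem:rounds}, since $n/D\le1/(\theta\sqrt m)$.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:majority} immediately give the following.

\begin{corollary}
We have $\lim_{p\uparrow1/2}V(p,\infty,\infty)=V(1/2,\infty,\infty)=\rho_*$, whereas $V(p,\infty,\infty)=1$ for every $p>1/2$.
\end{corollary}

At $p=1/2$ this also shows that the asymptotic ratio $G_1$ of validated blocks can be misleading. In the untruncated game, suppose that player 1 never capitulates. She wins every round almost surely, so she owns every mined block on which the players agree, and $G_1=1$. Yet with any finite horizon or any finite depth, no strategy has an expected share as large as $\rho_*$. The optimum of $G_1$ in the untruncated game is thus not the limit of the truncated optima.

We finish with the effect on honest miners. Let $\gamma\in(0,1)$ be the cost of player 2 per official block, measured in block rewards. Under difficulty adjustment, his long-run revenue has the sign of his share minus $\gamma$ \cite[Proposition~2]{JPSVV}. Accordingly, we say that player 1 can \emph{impose losses} if $V(p,d,D)>1-\gamma$.

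\begin{corollary}\label{cor:losses}
The critical cost is $1-\rho_*=0.2216\ldots$, in the following sense.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>1-\rho_*$, player 1 can impose losses for some $p<1/2$ and some finite $d$ and $D$.
\item If $\gamma\le1-\rho_*$, she cannot impose losses with $p\le1/2$. With $p>1/2$ she cannot do so if $(2p-1)^2\min\{d,D\}\le4\kappa^2$, and she can if $(2p-1)^2\min\{d,D\}>(17/\gamma)^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:rate}, and part (ii) from Theorems~\ref{thm:ceiling} and~\ref{thm:majority}.
\end{proof}

The cost estimate of \cite{JPSVV} is $\gamma\approx0.05q$, which falls under (ii). The threshold suggested by their plots is therefore exactly $1/2$, over all immediate-release strategies. As $p\downarrow1/2$, the horizon and the depth needed to impose losses grow as $\Theta((2p-1)^{-2})$.

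\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:numbers}]
By \eqref{eq:u}, we have $u(y)/y=1-Q(y^2/2)$, where
\[
Q(z)=\frac z3+\frac{z^2}{30}+\frac{z^3}{210}+\frac{z^4}{1512}+\frac{z^5}{11880}+\frac{z^6}{102960}+\cdots
\]
is increasing for $z\ge0$. The ratio of consecutive terms is $z(2n-1)/((n+1)(2n+3))\le z/7$. For $z\le2.26$, every remainder is thus at most half of the last term retained. The displayed terms give
\[
Q(0.5)<0.2,\qquad Q(0.82)<0.3,\qquad Q(2.25)<0.997,\qquad Q(2.26)>1 .
\]
This proves that $u(y)\ge0.8y$ on $[0,1]$ and that $4.5<c^2<4.52$.

The function $y^2-1$ also solves $\cL f=0$, and the Wronskian is $(y^2-1)u'-2yu=-e^{y^2/2}$. Hence $k=e^{c^2/2}/(c^2-1)$, and
\[
\alpha=\frac{2(c^2-1)e^{-c^2/2}}{c}>\frac{7e^{-2.26}}{2.13}>0.34 .
\]
For $t\in[2.44,2.45]$ we have $2/t<0.82$ and $\sqrt t>1.56$. Therefore
\[
t\,g_*(2/\sqrt t)=t-\frac4{c^2}-2\alpha\sqrt t\,\bigl(1-Q(2/t)\bigr)<2.45-0.884-2\cdot0.34\cdot1.56\cdot0.7<0.825.\qedhere
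\]
\end{proof}

The decimal values of $J$ and $K$ are not used in any proof. To reproduce them, write $u=\sum_nu_ny^{2n+1}$ and $v=\sum_nv_ny^{2n+1}$. Then $v_0=0$ and $(n+1)(2n+3)v_{n+1}=(n-\frac12)v_n+u_n$. This gives $c^2\approx4.51186$, $k\approx2.7177$ and $v(c)\approx3.0585$, and $J=v(c)/k$.

\end{document}
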